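# A Sharp Threshold for Optimal Forecasting of Locally Stationary Time Series from the Local Spectrum, and Its Consequence for Forecast Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of a slowly changing time series are commonly computed from its local spectrum. We ask whether the local spectrum contains the information that an optimal forecast needs. Consider stochastically Lipschitz locally stationary series with physical dependence measures $O(j^{-\tau})$, and a forecaster who is told the trend and the entire local spectrum. For $1<\tau<2$, the minimax excess mean squared error is shown to have exact order $n^{-(8\tau-6)/(2\tau+1)}$. Hence asymptotic optimality in the sense of Ding and Zhou, an excess of $o(1/n)$, is attainable if and only if $\tau>7/6$. The same number governs the meaning of forecast stability. For $\tau\ge7/6$, a Gaussian series with time-invariant local forecast coefficients is close in total variation to a correlation stationary series. For $\tau<7/6$, it can be asymptotically singular to every correlation stationary Gaussian series. With smoothness of order $\beta$ in time, the threshold becomes $1+1/(8\beta-2)$.

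## 1 Introduction

The linear prediction theory of a stationary series rests on its spectral density. The density determines the best linear forecast, and the inequality of Baxter (1962) shows that a long auto-regression (AR) comes close to that forecast. For a locally stationary series $x_i=G(i/n,\mathcal F_i)$, the corresponding object is the local spectral density $f(t,\omega)$. It describes the stationary series obtained by freezing the time argument of $G$. The observed covariances determine $f$ in the limit (Dahlhaus, 1996). The converse is less clear, because covariances between observations involve $G$ at two different times, while $f$ involves only one.

Ding and Zhou (2019) supplied a precise standard for this comparison. They call a forecast *asymptotically optimal* if its mean squared error (MSE) exceeds that of the best linear forecast by $o(1/n)$. They show that an AR forecast computed from $f(1,\cdot)$ meets this standard when the physical dependence measures are $O(j^{-\tau})$ with $\tau>5$. They also relate constancy of the AR coefficient functions to correlation stationarity. This suggests a question: can a short-range dependent series have predictability, above the level $1/n$, that its local spectrum does not record? The paper answers it in three parts.

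Firstly, we determine how well one can forecast when the trend and $f$ are known. The frozen AR forecast, applied after detrending, attains the minimax rate, up to logarithms at boundaries between regimes. The upper bound covers nonlinear series and needs only second moments. The lower bound covers all measurable forecasts. Under the stochastic Lipschitz condition of Ding and Zhou, asymptotic optimality is attainable exactly when $\tau>7/6$. Further smoothness in time lowers this threshold, but no finite amount lowers it to $1$.

Secondly, we treat the forecast of Ding and Zhou itself, which freezes the intercept as well. Its exact threshold is $5/4$, whatever the smoothness. The treatment of the trend therefore changes the range in which optimal forecasting is possible.

Finally, we ask whether $f$ determines the joint law of a Gaussian sample, and whether stable forecast coefficients make that law correlation stationary. Both answers are positive in total variation exactly when $\tau\ge7/6$. Here the endpoint belongs to the positive side.

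The closest earlier bounds are in Ding and Zhou (2023, Theorem 2.11), under weaker assumptions that involve only covariances. Those bounds give an excess of $o(1/n)$ for $\tau>9/2$, or for $\tau>3$ when the series is centred. Roueff and Sánchez-Pérez (2018) compare exact and frozen coefficients at a fixed order, and Krampe and Subba Rao (2024) prove Baxter-type bounds for multivariate non-stationary series. For Gaussian laws, Dahlhaus (1996) expresses the limiting Kullback–Leibler divergence per observation through the trends and local spectra. Butucea, Meister and Rohde (2024) show, under smoothness conditions, that the experiment is asymptotically equivalent to white noise with drift $\log f$. All these results give sufficient conditions. We know of no earlier lower bound or threshold for the information that $f$ omits. Our proofs use the martingale projections of Wu (2005), the inversion theorem of Jaffard (1990) and Le Cam's two-point method. The counterexamples apply quadrature modulation, a standard device of signal processing, at all dyadic scales at once.

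Section 2 gives the setting. Section 3 treats forecasting, and Section 4 treats laws and stability. All proofs are in the supplementary material that follows the references.

## 2 Locally stationary time series and their frozen forecasts

We write $\|\cdot\|$ for the $\mathcal L^2$ norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle j\rangle=1+|j|$ and $t_i=i/n$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

Let $\eta_i$, $i\in\mathbb Z$, be i.i.d. random elements and let $\mathcal F_i=(\ldots,\eta_{i-1},\eta_i)$. As in Zhou and Wu (2009), consider
$$x_i=G(t_i,\mathcal F_i),\qquad 1\le i\le n+1 .$$
The measurable function $G$ does not depend on $n$. Its time argument ranges over $[0,2]$, so that $x_{n+1}$ is defined. Put
$$\mu(t)=\mathbb EG(t,\mathcal F_0),\quad \xi_i(t)=G(t,\mathcal F_i)-\mu(t),\quad \gamma(t,j)=\mathbb E\,\xi_0(t)\xi_j(t),\quad f(t,\omega)=\sum_j\gamma(t,j)e^{-\mathrm ij\omega}.$$
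Let $\mathcal F_{0,j}$ be $\mathcal F_0$ with $\eta_{-j}$ replaced by an independent copy.

**Assumption 2.1.** For some $\tau>1$ and all $j\ge0$,
$$\delta(j):=\sup_t\|G(t,\mathcal F_0)-G(t,\mathcal F_{0,j})\|\le C\langle j\rangle^{-\tau}.$$

**Assumption 2.2.** For some integer $\beta\ge1$, the map $t\mapsto G(t,\mathcal F_0)\in\mathcal L^2$ has $\beta-1$ derivatives, and the derivative of order $\beta-1$ is Lipschitz.

**Assumption 2.3.** For some $\kappa>0$, $f(t,\omega)\ge\kappa$ for all $t$ and $\omega$.

Denote this class by $\mathcal G(\tau,\beta)$. The case $\beta=1$ is stochastic Lipschitz continuity. Assumption 2.3 is the spectral form of Ding and Zhou's uniform positive definiteness condition. We call $G$ *Gaussian* if the variables $G(t,\mathcal F_i)$ are jointly Gaussian, and *locally white* if $\mu\equiv0$ and $f\equiv1$.

Let $\widehat x_i$ be the best linear forecast of $x_i$, with intercept, from $x_1,\ldots,x_{i-1}$. Let $\sigma_i^2$ be its MSE. The *excess risk* of a forecast $\check x$ is
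$$\mathcal E_i(\check x)=\mathbb E(x_i-\check x)^2-\sigma_i^2 .$$
Following Ding and Zhou (2019, Definition 4.1), a forecast is asymptotically optimal if $\mathcal E_{n+1}(\check x)\le o(1/n)$.

Let $\phi_1^b(t),\ldots,\phi_b^b(t)$ be the Yule–Walker coefficients of order $b$ for $\gamma(t,\cdot)$, and let $\varphi^b(t)$ be the corresponding MSE. We consider two frozen forecasts:
$$\widetilde x_i^{\,b}(t)=\mu(t)+\sum_{j=1}^b\phi_j^b(t)\big(x_{i-j}-\mu(t_{i-j})\big),\tag{2.1}$$
$$\widehat x_{n+1}^{\,b}=\mu(1)+\sum_{j=1}^b\phi_j^b(1)\big(x_{n+1-j}-\mu(1)\big).\tag{2.2}$$
The second is the forecast of Ding and Zhou. It equals $\widetilde x^{\,b}_{n+1}(1)$ when the mean is constant.

## 3 Optimal forecasting from the local spectrum

### 3.1 The minimax rate

Define
$$\lambda=\frac{\tau-1/2}{\beta},\qquad \alpha=\min\Big\{2,\ 2\tau-1,\ \frac{4\tau-3}{1+\lambda}\Big\},\qquad \tau_\beta=1+\frac1{8\beta-2}.\tag{3.1}$$
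Then $\alpha-1$ has the sign of $\tau-\tau_\beta$. For $\beta=1$,
$$\alpha=\min\Big\{2,\ \frac{8\tau-6}{2\tau+1}\Big\},\qquad \tau_1=\frac76 .$$
Put $r_n=n^{-\alpha}$ if exactly one term attains the minimum in (3.1). Otherwise put $r_n=n^{-\alpha}\log^4n$.

**Theorem 3.1.** Let $G\in\mathcal G(\tau,\beta)$. For all large $n$, all $0\le b<i\le n+1$ and all $t$ with $|t-t_i|\le1/n$,
$$\mathcal E_i\big(\widetilde x_i^{\,b}(t)\big)\le C\Big(r_n+\sum_{b<k<i}k^{-2\tau}\Big).$$
In particular, $\widetilde x^{\,b}_{n+1}(1)$ has excess risk $O(r_n)$ whenever $n^{\alpha/(2\tau-1)}\le b\le n$.

The bound does not increase with $b$. The next theorem shows that neither the rest of the local spectrum nor the data can improve the exponent.

**Theorem 3.2.** Let $\tau>1$ and $\beta\ge1$, and let $G_0$ generate i.i.d. standard normal variables. There is a locally white Gaussian $G_1\in\mathcal G(\tau,\beta)$ such that, for all large $n$,
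$$\inf_{\check x}\ \max_{G\in\{G_0,G_1\}}\mathcal E_{n+1}(\check x)\ge cn^{-\alpha}.$$
The infimum is over all measurable functions of $x_1,\ldots,x_n$.

Since $G_0$ and $G_1$ have the same $\mu$ and $f$, the two theorems give the threshold.

**Corollary 3.3.** There is a forecasting rule based on $(\mu,f,x_1,\ldots,x_n)$ that is asymptotically optimal for every $G\in\mathcal G(\tau,\beta)$ if and only if $\tau>\tau_\beta$. In that case $\widetilde x^{\,b}_{n+1}(1)$ is such a rule, provided $b\le n$ and $nb^{1-2\tau}\to0$.

The mechanism is easy to describe for $\beta=1$. A moving average of length $K$ with weights $K^{-\tau}$ has norm $K^{1/2-\tau}$. The Lipschitz condition allows it to be rotated into an independent copy within $nK^{1/2-\tau}$ observations. The rotation leaves $f$ unchanged. When $K\asymp n^{2/(2\tau+1)}$, however, it is completed within the memory of the moving average. It then alters about $K$ covariances by about $K^{1-2\tau}$ each, which is worth $K^{3-4\tau}$ in MSE.

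Rotations use vector innovations. For the frozen forecast, the threshold is already sharp among scalar linear processes.

**Proposition 3.4.** Let $1<\tau\le\tau_\beta$. There is a centred, invertible linear process in $\mathcal G(\tau,\beta)$ with scalar Gaussian innovations such that, for all large $n$,
$$\min_{1\le b\le n}\mathcal E_{n+1}\big(\widetilde x^{\,b}_{n+1}(1)\big)\ge cn^{-\alpha}\ge c/n .$$

### 3.2 The effect of freezing the intercept

With a trend, the forecast (2.2) acquires a bias that grows with $b$.

**Theorem 3.5.** Let $1<\tau<2$. For $G\in\mathcal G(\tau,\beta)$ and $b=\lceil n^{2/3}\rceil$,
$$\mathcal E_{n+1}(\widehat x^{\,b}_{n+1})=O\big(n^{-(4\tau-2)/3}\big).$$
Conversely, there is a stationary Gaussian series plus a linear trend, belonging to $\mathcal G(\tau,\beta)$ for every $\beta$, such that for all large $n$
$$\min_{1\le b\le n}\mathcal E_{n+1}(\widehat x^{\,b}_{n+1})\ge cn^{-(4\tau-2)/3}.$$

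The classes shrink as $\tau$ grows. Hence (2.2) can be made asymptotically optimal throughout $\mathcal G(\tau,\beta)$ if and only if $\tau>5/4$.

## 4 Stability of the forecast and the law of the series

### 4.1 When the local spectrum determines the law

Let $\Sigma_n=\operatorname{Cov}(x_1,\ldots,x_n)$. Let $\Sigma_n^\circ$ have entries $\gamma(t_{\max(i,j)},i-j)$, so that it depends on $f$ alone. We write $\mathrm{TV}(x,x')$ for the total variation distance between the laws of $(x_1,\ldots,x_n)$ and $(x_1',\ldots,x_n')$.

**Theorem 4.1.** If $G\in\mathcal G(\tau,\beta)$ and $\tau\ge\tau_\beta$, then $\|\Sigma_n-\Sigma_n^\circ\|_F\to0$. Consequently, two Gaussian series in this class with the same $\mu$ and $f$ satisfy $\mathrm{TV}(x,x')\to0$.

Above the threshold, the common law is approximately that of a time-varying auto-regression.

**Proposition 4.2.** Let $G\in\mathcal G(\tau,\beta)$ be Gaussian, let $b\ge1$ and put $b_i=\min(b,i-1)$. With $z_i$ i.i.d. standard normal, define
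$$x_i'=\mu(t_i)+\sum_{j=1}^{b_i}\phi_j^{b_i}(t_i)\big(x'_{i-j}-\mu(t_{i-j})\big)+\varphi^{b_i}(t_i)^{1/2}z_i .$$
Then $\mathrm{TV}(x,x')^2\le Cn(r_n+b^{1-2\tau})$ for all large $n$.

This gives the level $o(1/n)$ a second meaning: at that accuracy, no test can distinguish the series from its AR model.

### 4.2 When stability means correlation stationarity

The stability hypothesis of Ding and Zhou, with diverging order, is
$$\mathbf H_0:\quad \phi_1^b(\cdot),\ldots,\phi_b^b(\cdot)\text{ are constant on }[0,1]\text{ for infinitely many }b .$$
A random vector is *correlation stationary* if its correlation matrix is Toeplitz. Its means and its positive variances may be arbitrary. Theorem 5.1 of Ding and Zhou (2019) compares the two notions one correlation at a time. We compare them for the whole sample.

**Theorem 4.3.**

(i) Let $\tau\ge\tau_\beta$, and let $G\in\mathcal G(\tau,\beta)$ satisfy $\mathbf H_0$. There are correlation stationary vectors $(x_1',\ldots,x_n')$ on the same probability space with $\sum_{i\le n}\mathbb E(x_i-x_i')^2\to0$. If $G$ is Gaussian, then so is $x'$, and $\mathrm{TV}(x,x')\to0$.

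(ii) Let $1<\tau<\tau_\beta$. There is a locally white Gaussian $G\in\mathcal G(\tau,\beta)$, which therefore satisfies $\mathbf H_0$, such that
$$\inf_{x'}\mathrm{TV}(x,x')\to1 .$$
The infimum is over all correlation stationary Gaussian vectors.

Taking $x'$ i.i.d. in (ii) shows that the range of $\tau$ in Theorem 4.1 is also exact.

---

# Supplementary material

## S.1 Further remarks

The upper bounds concern known $\mu$ and $f$, and do not include the cost of estimating them. Theorem 3.2 applies to estimated forecasts as well.

When terms of (3.1) tie for the minimum, the upper and lower bounds differ by a logarithmic factor, which we do not determine. For $\beta=1$ this happens only at $\tau=2$. It never happens at $\tau_\beta$.

The examples are Gaussian, so Assumption 2.1 and stochastic Lipschitz continuity hold for them in every $\mathcal L^q$, $q<\infty$. Their vector innovations can be generated as Borel functions of real i.i.d. variables without changing $\delta(j)$. They therefore fit the representation used by Ding and Zhou.

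## S.2 Auxiliary lemmas

The letters $K,L$ range over $\{1,2,4,\ldots\}$. We write $j\sim L$ if $L\le j<2L$, and also $0\sim1$. For $\tau>1$ we have the convolution bound
$$\sum_l\langle j-l\rangle^{-\tau}\langle l\rangle^{-\tau}\le C\langle j\rangle^{-\tau}.\tag{S.1}$$
Let $\mathcal P_k=\mathbb E(\cdot|\mathcal F_k)-\mathbb E(\cdot|\mathcal F_{k-1})$. These projections are mutually orthogonal. Moreover $\xi_i(t)=\sum_{m\ge0}\mathcal P_{i-m}\xi_i(t)$ and $\|\mathcal P_{i-m}\xi_i(t)\|\le\delta(m)$ (Wu, 2005). Hence
$$|\operatorname{Cov}(\xi_i(t),\xi_j(s))|\le C\langle i-j\rangle^{-\tau}.\tag{S.2}$$

**Lemma S.1.** Let $G\in\mathcal G(\tau,\beta)$. For large $n$, the eigenvalues of $\Sigma=\operatorname{Cov}(x_1,\ldots,x_{n+1})$ lie in $[\kappa/2,C]$. Also $|\phi_j^b(t)|\le Cj^{-\tau}$ uniformly in $b$ and $t$.

*Proof.* The upper eigenvalue bound follows from (S.2). For the lower bound we use the averaging argument of Ding and Zhou (2019, Proposition 3.4). Let $W$ run over all sets of $M$ consecutive integers, and let $v_W$ be the vector $v$ with its entries outside $W$ set to zero. Then
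$$M^{-1}\sum_Wv_W^*\Sigma v_W=\sum_{i,j}(1-|i-j|/M)_+\Sigma_{ij}v_iv_j .$$
On each window, the entries of $\Sigma$ are within $CM/n$ of those of a Toeplitz matrix $(\gamma(t,i-j))\succeq\kappa I$. So the left side is at least $(\kappa-CM^2/n)|v|^2$. The right side differs from $v^*\Sigma v$ by at most $C|v|^2\sum_k\min(1,|k|/M)\langle k\rangle^{-\tau}$. Choose $M$ large and then $n$ large.

Jaffard's theorem states that if $A$ is boundedly invertible on $\ell^2(\mathbb Z)$ and $A_{jk}=O(\langle j-k\rangle^{-\tau})$ with $\tau>1$, then $(A^{-1})_{jk}=O(\langle j-k\rangle^{-\tau})$. The resulting constant is uniform over finite matrices $A\succeq\kappa I$ with a given decay constant. Otherwise, placing a sequence of such matrices as consecutive diagonal blocks would contradict the theorem. Apply this to the Yule–Walker matrices and use (S.1). ∎

The next lemma bounds how fast the influence of the remote past can change. Put
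$$g_K(t)=\mathbb E(\xi_0(t)|\mathcal F_{1-K}),\qquad\Delta_K(t,s)=\|g_K(t)-g_K(s)\|.$$

**Lemma S.2.** For $G\in\mathcal G(\tau,\beta)$,
$$\Delta_K(t,s)\le CK^{1/2-\tau}\min(1,K^\lambda|t-s|).\tag{S.3}$$
Moreover, there are numbers $\nu_K\to0$ such that, for $1\le k<n$,
$$\Big(\frac1n\sum_{i=k+1}^n\Delta_K(t_i,t_{i-k})^2\Big)^{1/2}\le CK^{1/2-\tau}\min(1,\nu_KK^\lambda k/n).\tag{S.4}$$

*Proof.* By orthogonality, $\sup_t\|g_K(t)\|\le CK^{1/2-\tau}=CK^{-\lambda\beta}$. A Lipschitz map into a Hilbert space is the integral of its almost everywhere derivative. Thus $\xi_0^{(\beta)}(t)$ exists for almost every $t$, is centred and bounded in $\mathcal L^2$, and $g_K^{(\beta)}=\mathbb E(\xi_0^{(\beta)}|\mathcal F_{1-K})$. Reverse martingale convergence and dominated convergence give
$$\rho_K^2:=\int_0^2\|g_K^{(\beta)}(t)\|^2dt\to0 .$$
We claim that
$$\operatorname{ess\,sup}\|g_K'\|\le CK^{-\lambda(\beta-1)},\qquad \nu_K:=K^{\lambda(\beta-1)}\Big(\int_0^2\|g_K'\|^2\Big)^{1/2}\to0 .\tag{S.5}$$
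For $\beta=1$ this has just been shown.

Let $\beta\ge2$. On an interval $I$ of length $\ell$, compare $g_K$ with its Taylor polynomial of degree $\beta-1$. Markov's inequality for the derivative of a polynomial gives the Landau–Kolmogorov type bound
$$\sup_I\|g_K'\|\le C\Big(\ell^{-1}K^{-\lambda\beta}+\ell^{\beta-2}\int_I\|g_K^{(\beta)}\|\Big).$$
Partition $[0,2]$ into equal intervals with $\ell\asymp MK^{-\lambda}$. The choice $M=1$ proves the first claim. For fixed $M$ and large $K$, square the bound, multiply by $\ell$ and sum over the intervals. By Cauchy–Schwarz, $\nu_K\le C(M^{-1}+M^{\beta-1}\rho_K)$. Letting $K\to\infty$ and then $M\to\infty$ proves the second claim.

The first claim and the bound on $\|g_K\|$ give (S.3). For (S.4), use
$$\Delta_K(t_i,t_{i-k})^2\le\frac kn\int_{t_{i-k}}^{t_i}\|g_K'\|^2 ,$$
and note that almost every point lies in at most $k$ of these intervals. ∎

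Define
$$T_{KL}=L^{1/2-\tau}K^{1-\tau}\min(1,K^\lambda L/n),\qquad S_n=\sum_{K\le L\le n}T_{KL}.$$
Let $S_n'$ be the same sum with $\nu_KK^\lambda$ in place of $K^\lambda$.

**Lemma S.3.** We have $S_n^2\le Cr_n$. If $\tau=\tau_\beta$, then $S_n'=o(n^{-1/2})$.

*Proof.* Write $K=n^u$ and $L=n^v$, with $0\le u\le v\le1$. Then $T_{KL}=n^{F(u,v)}$, where
$$F(u,v)=(1-\tau)u+(1/2-\tau)v+\min(0,\lambda u+v-1).$$
Put $u_0=1/(1+\lambda)$. The segment from $(0,1)$ to $(u_0,u_0)$ cuts the domain into two triangles, on each of which $F$ is affine. The values at the vertices are
$$F(0,0)=-1,\quad F(0,1)=\tfrac12-\tau,\quad F(u_0,u_0)=\frac{3/2-2\tau}{1+\lambda},\quad F(1,1)=\tfrac32-2\tau<F(0,1).$$
So $\max F=-\alpha/2$. The sum has $O(\log^2n)$ terms, which settles the case of ties.

Suppose the maximising vertex $(u_*,v_*)$ is unique. For some $c>0$, the inequality
$$F(u,v)\le-\alpha/2-c|u-u_*|-c|v-v_*|$$
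holds at all vertices. Its right side is concave, so it holds on both triangles. With $K_*=n^{u_*}$ and $L_*=n^{v_*}$, this reads
$$T_{KL}\le n^{-\alpha/2}\exp\big(-c|\log(K/K_*)|-c|\log(L/L_*)|\big).$$
Summing over dyadic $K,L$ gives $S_n\le Cn^{-\alpha/2}$.

At $\tau=\tau_\beta$ we have $\alpha=1$, the vertex is unique, and $K_*=L_*=n^{u_0}\to\infty$. Fix $M$. The boundedly many terms of $S_n'$ with $K,L\in[K_*/M,MK_*]$ are each at most $C_M\nu_Kn^{-1/2}=o(n^{-1/2})$. Since $\nu_K$ is bounded, the other terms sum to at most $CM^{-c}n^{-1/2}$. Let $M\to\infty$. ∎

**Lemma S.4.** Let $P_n=N(m_n,A_n)$ and $Q_n=N(m_n',B_n)$, with $cI\preceq A_n\preceq CI$.

(a) If $m_n=m_n'$ and $\|A_n-B_n\|_F\to0$, then $\mathrm{TV}(P_n,Q_n)\to0$.

(b) If $\sup_n\mathrm{TV}(P_n,Q_n)<1$, then $B_n\succeq c'I$ and $\|A_n-B_n\|_F\le C'$.

*Proof.* This is standard. In both cases $B_n$ is nonsingular, in (a) for large $n$. Let $d_l$ be the eigenvalues of $A_n^{-1/2}B_nA_n^{-1/2}$, so that $\sum(d_l-1)^2\asymp\|A_n-B_n\|_F^2$. The Hellinger affinity $H$ satisfies
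$$1-H\le \mathrm{TV}\le\sqrt{1-H^2},\qquad H\le\prod_l\Big(\frac{2\sqrt{d_l}}{1+d_l}\Big)^{1/2},$$
with equality in the last bound when the means agree. Each factor is at most one. On compact subsets of $(0,\infty)$, its negative logarithm is comparable to $(d_l-1)^2$. This proves (a). In (b), $H$ is bounded below, which confines all $d_l$ to such a compact set and then bounds $\sum(d_l-1)^2$. ∎

The last two lemmas supply the examples. Let $\mathbf w(\theta)=(\cos\theta,\sin\theta)$.

**Lemma S.5.** Let $(p_{l,m})_{m\ge0}$ be countably many nonnegative sequences with $\sum_lp_{l,m}^2\le C\langle m\rangle^{-2\tau}$, and put $h_l(k)=\sum_mp_{l,m}p_{l,m+|k|}$. Let $\zeta_i\in\mathbb R$ and $\zeta_{i,l}\in\mathbb R^2$ be independent standard Gaussians, and let $\theta_l$ be smooth functions. For small $\epsilon>0$ there are real constants $\psi_m$ such that
$$G(t,\mathcal F_i)=\sum_{m\ge0}\psi_m\zeta_{i-m}+\sqrt\epsilon\sum_l\sum_{m\ge0}p_{l,m}\,\mathbf w(\theta_l(t))\cdot\zeta_{i-m,l}$$
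is locally white, satisfies Assumption 2.1, and has
$$\operatorname{Cov}\big(G(t,\mathcal F_i),G(s,\mathcal F_j)\big)=\mathbf 1(i=j)-\epsilon\sum_lh_l(i-j)\big[1-\cos(\theta_l(t)-\theta_l(s))\big].\tag{S.6}$$

*Proof.* By (S.1), the Fourier series with coefficients $O(\langle k\rangle^{-\tau})$ form a Banach algebra. By Cauchy–Schwarz, it contains the real even function $\widehat h(\omega)=\sum_{l,k}h_l(k)e^{-\mathrm ik\omega}$. For small $\epsilon$ it also contains $\log(1-\epsilon\widehat h)=\sum_kd_ke^{-\mathrm ik\omega}$. Define
$$\sum_{m\ge0}\psi_mz^m=\exp\Big(d_0/2+\sum_{k\ge1}d_kz^k\Big).$$
Then $\psi_m=O(\langle m\rangle^{-\tau})$, and the first sum in $G$ has spectral density $1-\epsilon\widehat h$. This gives (S.6), and taking $s=t$ shows that $G$ is locally white. With $\eta_i=(\zeta_i,(\zeta_{i,l})_l)$, we have $\delta(m)^2=2\psi_m^2+2\epsilon\sum_lp_{l,m}^2$. ∎

We mostly use the *dyadic filters*
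$$p_{K,m}=K^{-\tau}\mathbf 1(m<K),\qquad h_K(k)=K^{-2\tau}(K-|k|)_+ .$$
The components of $G$ are independent, and the $r$-th time derivative of component $K$ has squared norm
$$\epsilon K^{-2\lambda\beta}\,|\partial_t^r\mathbf w(\theta_K(t))|^2.\tag{S.7}$$
Assumption 2.2 holds if the sum of (S.7) over $K$ converges uniformly for $r<\beta$ and is uniformly bounded for $r=\beta$.

**Lemma S.6.** Let
$$G(t,\mathcal F_i)=\mu(t)+\zeta_i+\sum_{m\ge1}q_m(t)\zeta_{i-m},\qquad \epsilon m^{-\tau}\le q_m(t)\le2\epsilon m^{-\tau}.$$
For small $\epsilon>0$, Assumptions 2.1 and 2.3 hold and $\phi_j^b(t)\ge\epsilon j^{-\tau}/2$. Every affine forecast of $x_{n+1}$ from the last $b$ observations, $1\le b\le n/2$, has excess risk at least $cb^{1-2\tau}$.

*Proof.* Assumption 2.1 is immediate, and $f\ge(1-2\epsilon\sum m^{-\tau})^2$. Both the frozen and the exact Yule–Walker systems have a matrix $I+E$ with $|E_{jk}|\le C\epsilon\langle j-k\rangle^{-\tau}$. The $j$-th entry of the right side lies in $[\epsilon j^{-\tau},C\epsilon j^{-\tau}]$. By the Neumann series and (S.1), the $j$-th entry of the solution differs from it by at most $C\epsilon^2j^{-\tau}$. So both the frozen and the exact coefficients are at least $\epsilon j^{-\tau}/2$.

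The excess risk of an affine forecast is its squared distance from $\widehat x_{n+1}$. Since $I+E\succeq I/2$, omitting the lags beyond $b$ costs at least $c\sum_{b<j\le n}j^{-2\tau}$. ∎

## S.3 Proofs of the main results

**Proof of Theorem 3.1.** Put $a_0=1$, $a_j=-\phi_j^b(t)$ for $1\le j\le b$, and $a_j=0$ for $j>b$. Then $|a_j|\le C\langle j\rangle^{-\tau}$. Define
$$e=\sum_{j=0}^ba_j\xi_{i-j}(t_{i-j}),\qquad \widetilde e=\sum_{j=0}^ba_j\xi_{i-j}(t),\qquad D_j=\xi_{i-j}(t_{i-j})-\xi_{i-j}(t).$$
Let $\Pi$ be the orthogonal projection onto the span of the centred variables $x_1,\ldots,x_{i-1}$. Since $e-\Pi e=x_i-\widehat x_i$,
$$\mathcal E_i(\widetilde x_i^{\,b}(t))=\|\Pi e\|^2+(\mu(t_i)-\mu(t))^2,\qquad\|\Pi e\|\le\|e-\widetilde e\|+\|\Pi\widetilde e\| .$$
The mean term is $O(n^{-2})=O(r_n)$. For $j\sim L$ we have $|t_{i-j}-t|\le2L/n$. Stationarity of the innovations and (S.3) therefore give
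$$\Big(\sum_{m\ge K-1}\|\mathcal P_{i-j-m}D_j\|^2\Big)^{1/2}=\Delta_K(t_{i-j},t)\le CK^{1/2-\tau}\min(1,K^\lambda L/n).\tag{S.8}$$

*Step 1: the difference $e-\widetilde e=\sum_ja_jD_j$.* For $j\sim L$, write
$$D_j=\sum_{K<L}\sum_{m\sim K}\mathcal P_{i-j-m}D_j+R_j,\qquad \|R_j\|\le\Delta_L(t_{i-j},t).\tag{S.9}$$
By (S.8), $\sum_{j\sim L}|a_j|\,\|R_j\|\le CT_{LL}$. For fixed $m$, the variables $\mathcal P_{i-j-m}D_j$ are orthogonal as $j$ varies. Using this and then Cauchy–Schwarz in $m$,
$$\begin{aligned}\Big\|\sum_{m\sim K}\sum_{j\sim L}a_j\mathcal P_{i-j-m}D_j\Big\|&\le\sum_{m\sim K}\Big(\sum_{j\sim L}a_j^2\|\mathcal P_{i-j-m}D_j\|^2\Big)^{1/2}\\&\le\Big(2K\sum_{j\sim L}a_j^2\Delta_K(t_{i-j},t)^2\Big)^{1/2}\le CT_{KL}.\end{aligned}$$
Summing over $K$ and $L$ gives $\|e-\widetilde e\|\le CS_n$.

*Step 2: covariances with $D_k$.* Suppose $y\in\mathcal L^2$ satisfies $\|\mathcal P_{i-m}y\|\le C\langle m\rangle^{-\tau}$ for $m\ge0$. Let $1\le k<i$ and $k\sim L$. Apply Cauchy–Schwarz to each part of the decomposition (S.9) of $D_k$. The projections of $y$ that match block $K$ have total norm at most $CK^{1/2}L^{-\tau}$. Those that match $R_k$ have total norm at most $CL^{1/2-\tau}$. Thus
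$$|\operatorname{Cov}(y,D_k)|\le CL^{-\tau}\sum_{K\le L}K^{1/2}\Delta_K(t_{i-k},t).\tag{S.10}$$
By (S.8), the Euclidean norm of these covariances over $k\sim L$ is at most $C\sum_{K\le L}T_{KL}$. Hence
$$\sum_{k=1}^{i-1}\operatorname{Cov}(y,D_k)^2\le CS_n^2 .$$

*Step 3: the projection of $\widetilde e$.* By (S.1), Step 2 applies to $y=\widetilde e$. We have
$$\operatorname{Cov}(\widetilde e,x_{i-k})=\operatorname{Cov}(\widetilde e,\xi_{i-k}(t))+\operatorname{Cov}(\widetilde e,D_k).$$
The first term vanishes for $1\le k\le b$ by the Yule–Walker equations. For $k>b$ it is $O(k^{-\tau})$ by (S.1) and (S.2). Lemma S.1 now yields
$$\|\Pi\widetilde e\|^2\le\frac2\kappa\sum_{k=1}^{i-1}\operatorname{Cov}(\widetilde e,x_{i-k})^2\le C\Big(S_n^2+\sum_{b<k<i}k^{-2\tau}\Big).$$
Lemma S.3 completes the proof. ∎

From now on, fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that is supported in $[1/2,3]$ and equals $1$ on $[1,2]$.

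**Proof of Theorem 3.2.** It suffices to find a locally white Gaussian $G_1\in\mathcal G(\tau,\beta)$ with
$$\|\Sigma_n-I\|_F\to0,\qquad\sum_{k=1}^n\operatorname{Cov}(x_{n+1},x_{n+1-k})^2\ge cn^{-\alpha}.\tag{S.11}$$
To see this, let $P_0$ and $P_1$ be the laws of the sample under $G_0$ and $G_1$. By Lemma S.4, $\mathrm{TV}(P_0,P_1)\to0$. Under $G_0$ the conditional mean of $x_{n+1}$ is zero. Under $G_1$ it is a linear function $Z$ of the sample, whose variance $s^2$ is at least $cn^{-\alpha}$ by (S.11) and Lemma S.1. Since $\check x^2+(\check x-Z)^2\ge Z^2/2$, the two excess risks add up to
$$\mathbb E_0\check x^2+\mathbb E_1(\check x-Z)^2\ge\frac12\int Z^2\,d(P_0\wedge P_1)\ge\frac{s^2}2\big[P_1(|Z|\ge s)-\mathrm{TV}(P_0,P_1)\big].$$
As $Z$ is Gaussian, $P_1(|Z|\ge s)>0.3$, and the theorem follows.

We construct $G_1$ according to which term attains the minimum in (3.1).

*Case 1: $\alpha=(4\tau-3)/(1+\lambda)$.* In Lemma S.5 take the dyadic filters and
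$$\theta_K(t)=\vartheta\big(K^\lambda(1-t)\big).$$
For $1\le r\le\beta$, the quantity (S.7) is at most $CK^{-2\lambda(\beta-r)}$. It vanishes unless $K^\lambda(1-t)\in[1/2,3]$, which for each $t$ holds for boundedly many $K$. So Assumption 2.2 holds.

Let $J$ be the least power of two with $J^{1+\lambda}\ge8n$, and put $H=nJ^{-\lambda}$. Then $cJ\le H\le J/8$. For $H\le k-1\le2H$ and large $n$,
$$\theta_J(t_{n+1})=0,\qquad\theta_J(t_{n+1-k})=1,\qquad h_J(k)\ge J^{1-2\tau}/2 .$$
All terms of the sum in (S.6) are nonnegative. Hence at least $cJ$ of the covariances in (S.11) have modulus at least $cJ^{1-2\tau}$. Their squares sum to at least $cJ^{3-4\tau}\asymp n^{-\alpha}$.

It remains to bound $\Sigma_n-I$. Let $E_K$ be the contribution of component $K$ to this matrix in (S.6), and put $v=K^{1+\lambda}/n$. At most $3nK^{-\lambda}$ indices $i$ have $\theta_K(t_i)\ne0$. So $E_K$ has at most $12K^2/v$ nonzero entries, each of modulus at most $CK^{1-2\tau}\min(1,v)^2$. Therefore
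$$\|\Sigma_n-I\|_F\le\sum_K\|E_K\|_F\le C\sum_KK^{2-2\tau}\min(1,K^{1+\lambda}/n).$$
This tends to zero by dominated convergence, because $\tau>1$ and $K$ is dyadic.

*Case 2: $\alpha=2\tau-1$.* In Lemma S.5 take the single filter $p_m=\langle m\rangle^{-\tau}$ and $\theta(t)=t$. Then $G_1$ is smooth in $t$, and (S.6) gives
$$|\operatorname{Cov}(x_i,x_{i-k})|\asymp k^{-\tau}(k/n)^2,\qquad1\le k<i\le n+1 .$$
The lags $k\ge n/2$ give the lower bound $cn^{1-2\tau}$ in (S.11). Also $\|\Sigma_n-I\|_F^2\le Cn^{-1}\sum_{k\le n}k^{2-2\tau}\to0$.

*Case 3: $\alpha=2$.* With $\eta_i$ standard Gaussian in $\mathbb R^2$, take
$$G_1(t,\mathcal F_i)=2^{-1/2}\big[\mathbf w(t)\cdot\eta_i+\mathbf w(t+\pi/2)\cdot\eta_{i-1}\big].$$
This is smooth and locally white. The observed series has unit variances, lag-one covariances $-\frac12\sin(1/n)$, and no other correlations. So (S.11) holds. ∎

**Proof of Proposition 3.4.** In Lemma S.6 take $\mu=0$ and
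$$q_m(t)=\epsilon m^{-\tau}\big[1+\vartheta(m^\lambda(1-t))\big],\qquad t\in\mathbb R.$$
For $1\le r\le\beta$ we have $|q_m^{(r)}(t)|^2\le Cm^{-1-2\lambda(\beta-r)}$. For each $t$, this derivative vanishes outside a range of the form $a\le m\le6^{1/\lambda}a$. So Assumption 2.2 holds, as in Case 1 above.

Put $J=n^{1/(1+\lambda)}$. Since $\tau\le\tau_\beta$, we have $n^{-\alpha}=J^{3-4\tau}$ and $n^{1-2\tau}=o(n^{-\alpha})$. Let $\mathcal E$ be the excess risk at order $b$. If $b\le2J+1$, Lemma S.6 gives $\mathcal E\ge cJ^{1-2\tau}\ge cJ^{3-4\tau}$.

Suppose $b>2J+1$. Define $e$ and $\widetilde e$ as in the proof of Theorem 3.1, with $i=n+1$ and $t=1$. Extend $x_i$ to $i\le0$ by the same formula. The Neumann series and (S.1) give
$$\zeta_{n+1}=x_{n+1}+\sum_{k\ge1}\pi_kx_{n+1-k},\qquad|\pi_k|\le Ck^{-\tau}.$$
In particular the process is invertible. Truncating at lag $n$ and using (S.2) shows that $\sigma_{n+1}^2\le1+Cn^{1-2\tau}$. The same argument for the frozen series gives $\|\widetilde e\|^2\le1+Cb^{1-2\tau}$. Both $e-\zeta_{n+1}$ and $\widetilde e-\zeta_{n+1}$ are orthogonal to $\zeta_{n+1}$, and $\|e\|^2=\sigma_{n+1}^2+\mathcal E$. Hence
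$$\|e-\widetilde e\|^2\le2(\|e\|^2-1)+2(\|\widetilde e\|^2-1)\le2\mathcal E+Cb^{1-2\tau}\le C\mathcal E+Cn^{1-2\tau}.\tag{S.12}$$
The last step uses Lemma S.6 when $b\le n/2$.

On the other hand,
$$\widetilde e-e=\epsilon\sum_{j=1}^b\sum_{m\ge1}\phi_j^b(1)\,m^{-\tau}\,\vartheta\big(m^\lambda(j-1)/n\big)\,\zeta_{n+1-j-m},$$
and all weights are nonnegative. When $m$ and $j-1$ both lie in $[J,2^{1/(1+\lambda)}J]$, the factor $\vartheta$ equals one. These pairs place total weight at least $cJ^{2-2\tau}$ on at most $CJ$ innovations. By Cauchy–Schwarz, $\|e-\widetilde e\|^2\ge cJ^{3-4\tau}$. With (S.12), this proves the claim. ∎

**Proof of Theorem 3.5.** The difference
$$\widehat x^{\,b}_{n+1}-\widetilde x^{\,b}_{n+1}(1)=\sum_{j=1}^b\phi_j^b(1)\big(\mu(t_{n+1-j})-\mu(1)\big)$$
is deterministic and is $O(b^{2-\tau}/n)$ by Lemma S.1. Since $\mathcal G(\tau,\beta)\subset\mathcal G(\tau,1)$, Theorem 3.1 gives
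$$\mathcal E_{n+1}(\widehat x^{\,b}_{n+1})\le C\big(n^{-(8\tau-6)/(2\tau+1)}+b^{1-2\tau}+b^{4-2\tau}n^{-2}\big).$$
For $1<\tau<2$ we have $(8\tau-6)/(2\tau+1)>(4\tau-2)/3$. Taking $b=\lceil n^{2/3}\rceil$ proves the upper bound.

For the lower bound, take $\mu(t)=t$ and $q_m=\epsilon m^{-\tau}$ in Lemma S.6. If $b\le n^{2/3}$, that lemma gives the claim. If $b>n^{2/3}$, the mean forecast error is
$$\frac1n+\frac1n\sum_{j=1}^b(j-1)\phi_j^b(1)\ge\frac{cb^{2-\tau}}n\ge cn^{-(2\tau-1)/3},$$
and the excess risk is at least its square. ∎

**Proof of Theorem 4.1.** Since the classes are nested, we may assume $\tau=\tau_\beta$. The diagonals of $\Sigma_n$ and $\Sigma_n^\circ$ agree. The $(i,i-k)$ entry of their difference is $\operatorname{Cov}(\xi_i(t_i),D_k)$, where $D_k$ is defined with $t=t_i$.

Apply (S.10) with $y=\xi_i(t_i)$, and take the Euclidean norm over $i$ and $k\sim L$. Minkowski's inequality and (S.4) bound the result by
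$$C\sqrt n\sum_{K\le L}L^{1/2-\tau}K^{1-\tau}\min(1,\nu_KK^\lambda L/n).$$
Summing over $L$ gives $\|\Sigma_n-\Sigma_n^\circ\|_F\le C\sqrt n\,S_n'$, which tends to zero by Lemma S.3. The Gaussian statement follows from Lemmas S.1 and S.4(a). ∎

**Proof of Proposition 4.2.** Use the notation of the proof of Theorem 3.1, with order $b_i$ and $t=t_i$. Put $\varphi_i=\varphi^{b_i}(t_i)=\|\widetilde e\|^2$. Both $\varphi_i$ and $\sigma_i^2$ lie in $[\kappa/2,C]$. Since $\sigma_i=\|e-\Pi e\|$, that proof gives
$$|\sigma_i-\varphi_i^{1/2}|^2\le(\|\Pi e\|+\|e-\widetilde e\|)^2\le C(r_n+b^{1-2\tau}).$$
By the chain rule, the Kullback–Leibler divergence of the law of $x$ from that of $x'$ is
$$\frac12\sum_{i=1}^n\Big[\frac{\mathcal E_i(\widetilde x_i^{\,b_i}(t_i))}{\varphi_i}+\frac{\sigma_i^2}{\varphi_i}-1-\log\frac{\sigma_i^2}{\varphi_i}\Big]\le Cn(r_n+b^{1-2\tau}).$$
Pinsker's inequality finishes the proof. ∎

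**Proof of Theorem 4.3.** (i) The Durbin–Levinson recursion, run backwards, shows that the coefficients of order $b$ determine the first $b$ autocorrelations. Hence $\mathbf H_0$ implies $\gamma(t,k)=s(t)^2\varrho(k)$ on $[0,1]$. Here $\varrho$ is an autocorrelation function, and $s(t)=\|\xi_0(t)\|\ge\sqrt\kappa$ is Lipschitz.

Let $B_n$ be the covariance matrix with entries $s(t_i)s(t_j)\varrho(i-j)$. By (S.2),
$$\|B_n-\Sigma_n^\circ\|_F^2\le Cn\sum_{k\le n}(k/n)^2k^{-2\tau}\to0 .$$
Theorem 4.1 then gives $\|B_n-\Sigma_n\|_F\to0$. For $x=(x_1,\ldots,x_n)^*$ and large $n$, set
$$x'=\mathbb Ex+B_n^{1/2}\Sigma_n^{-1/2}(x-\mathbb Ex),\qquad X=\Sigma_n^{1/2}-B_n^{1/2}.$$
The vector $x'$ has covariance $B_n$, so it is correlation stationary, and $\mathbb E|x-x'|^2=\|X\|_F^2$. Take the trace inner product of the identity $\Sigma_n^{1/2}X+XB_n^{1/2}=\Sigma_n-B_n$ with $X$. This yields
$$\sqrt{\kappa/2}\,\|X\|_F\le\|\Sigma_n-B_n\|_F\to0 .$$
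The Gaussian statement follows from Lemma S.4(a).

(ii) Since $\tau<\tau_\beta$, we can choose $0<\lambda'<\lambda$ with $4\tau-3<1+\lambda'$. Let $\chi$ be smooth, with $\chi(t)=t$ on $[0,1/3]$ and $\chi$ constant on $[2/3,2]$. In Lemma S.5 take the dyadic filters and
$$\theta_K(t)=K^{\lambda'}\chi(t).$$
For $r\le\beta$, the quantity (S.7) is at most $CK^{-2\beta(\lambda-\lambda')}$, which is summable over dyadic $K$. So $G\in\mathcal G(\tau,\beta)$.

Put $N=\lfloor n/3\rfloor$. By (S.6), the last $N$ observations have covariance matrix $I_N$. Let $A$ be the covariance matrix of the first $N$ observations, and let $J$ be the largest power of two with $J^{1+\lambda'}\le n$. For $J/4\le k\le J/2$, the angle $J^{\lambda'}k/n$ lies in $[c,1/2]$. Hence (S.6) gives $|A_{i,i-k}|\ge cJ^{1-2\tau}$. Since $J\asymp n^{1/(1+\lambda')}=o(n)$,
$$\|A-I_N\|_F^2\ge cnJ^{3-4\tau}\to\infty .\tag{S.13}$$

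Suppose the conclusion fails. Along a subsequence there are then correlation stationary Gaussian vectors $x'$ with $\mathrm{TV}(x,x')$ bounded away from one. Write their covariance matrices as $B=VRV$, where $V$ is positive diagonal and $R$ is a Toeplitz correlation matrix. By Lemma S.4(b), $B\succeq c'I$ and $\|B-\Sigma_n\|_F\le C$.

The diagonal of $\Sigma_n$ consists of ones, so $\|V^2-I\|_F\le C$. Also $V^2\succeq c'I$. Thus $\|V^{-1}-I\|_F\le C$, and $B$ and $V^{-1}$ have bounded operator norms. The identity
$$R-B=(V^{-1}-I)BV^{-1}+B(V^{-1}-I)$$
now gives $\|R-\Sigma_n\|_F\le C$. The first and last $N\times N$ diagonal blocks of the Toeplitz matrix $R$ are equal. Therefore $\|A-I_N\|_F\le2\|R-\Sigma_n\|_F\le C$, which contradicts (S.13). ∎
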